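# A Myhill-Nerode Theorem for Copying Tree-to-Word Transducers with Output in a Free Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic top-down tree-to-word transducers with regular look-ahead, unrestricted copying and reordering, and output in a free group. First, we characterize the total transformations they define: these decompose top-down, under a finite look-ahead, into residuals that all lie in one finitely generated group. Next, we deduce a noncommutative version of Fliess's theorem: a function from words to a free group is given by an HDT0L system over a free group if and only if its residuals lie in a finitely generated group. Finally, we show that both statements fail with monoids in place of groups. The proof, which is not effective, rests on a finiteness theorem for ultraproducts of limit groups.

## 1 Introduction

Laurence, Lemay, Niehren, Staworko and Tommasi [17] proved a Myhill-Nerode theorem for sequential tree-to-word transducers (STWs). It has two conditions: the transformation decomposes top-down into residuals, and there are finitely many residuals. An STW visits every subtree once, in order. When a transducer may copy, its residuals are arbitrarily long products of states, and the second condition fails.

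Weighted automata suggest a replacement. By Fliess's theorem [11, 3], an integer-valued function on words is computed by a weighted automaton if and only if its residuals lie in a finitely generated group of functions. The proof uses the fact that subgroups of finitely generated abelian groups are finitely generated. With two output letters this argument is lost. The residuals may generate a subgroup of infinite rank, and the generators of the surrounding group are arbitrary, possibly uncomputable, functions. Neither can serve as states.

We prove that the criterion nevertheless holds for output in a free group. For trees, we keep top-down decomposability, allow a finite look-ahead, and replace finite index by containment in a finitely generated group (Theorem 2). For words, decomposability is automatic and look-ahead is unnecessary (Corollary 3). Inverses in the rules cannot be avoided, even when the hypothesis holds with concatenation alone (Proposition 4).

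Earlier characterizations of this kind concern bounded copying. Boiret [5] extended the normal form of STWs to linear transducers. Bojańczyk [6] characterized regular string functions with origin information, and a characterization without origins is conjectured in [21]. We do not address that conjecture. Criteria for the existence of minimal streaming transducers appear in [4]. Transducers with output in a free group were studied for their equivalence problem [19, 18], and copying transducers on words correspond to HDT0L systems [10]. We know of no earlier characterization by residuals that allows unbounded copying and noncommutative output.

We find the states among the generators of *$L^2$-independent* subgroups, a notion due to Antolín and Jaikin-Zapirain [1]. The main step is that independence survives ultraproducts (Theorem 12). Compactness then yields finitely many states. For free groups, Lemmas 6 and 9 follow from Jaikin-Zapirain's work [14]. Our use of supports of derivations is inspired by Bergman [2].

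## 2 Top-down tree-to-word transducers

**Words and Trees** Let $F$ be the free group on a finite alphabet $\Delta$. It contains $\Delta^*$. Let $T_\Sigma$ be the set of trees over a finite ranked alphabet $\Sigma$. A *transformation* is a total function $T_\Sigma\to F$. Transformations form a group under pointwise multiplication.

**Transducers** A *look-ahead* assigns to each tree one of finitely many *colours*, so that the colour of $f(t_1,\dots,t_k)$ depends only on $f$ and the colours of the $t_i$.

A *transducer* has a look-ahead, finitely many states and an initial state. For each state $q$, symbol $f$ of rank $k$ and $k$-tuple of colours, it has one rule $q(f(x_1,\dots,x_k))\to w$. Here $w$ is any product of constants from $F$ and calls $q'(x_i)^{\pm1}$. The rule applies when the subtrees have the given colours. Each state defines a transformation by recursion, and the transducer defines that of its initial state. A transducer is *positive* if no inverse of a letter or call occurs in its rules.

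*Example 1.* Take the rules $q(f(x))\to p(x)q(x)p(x)$ and $p(f(x))\to p(x)$. Below $n$ symbols $f$, the state $q$ has the residual $p^nqp^n$. In the free group on $p,q$, these elements generate a subgroup of infinite rank that does not contain $p$.

## 3 A Myhill-Nerode Theorem for Copying Transducers

**Decomposition** Fix a look-ahead. A transformation $\tau$ *decomposes over* a set $R$ of transformations if, for each $f$ of rank $k$ and each $k$-tuple of colours, some identity
$$\tau(f(t_1,\dots,t_k))=u_0\,\rho_1(t_{i_1})^{\pm1}u_1\cdots\rho_m(t_{i_m})^{\pm1}u_m\qquad(u_j\in F,\ \rho_j\in R)$$
holds for all subtrees of these colours.

**Residuals** A *residual system* for $\tau$ is a set $R\ni\tau$, possibly infinite, whose members all decompose over $R$. We say that $\tau$ has *finite rank* if, for some look-ahead, it has a residual system contained in a finitely generated group of transformations. Nothing is assumed about the generators.

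**Theorem 2.** *A total transformation $T_\Sigma\to F$ is definable by a transducer (with look-ahead and inverses) if and only if it has finite rank.*

The states of a transducer form a finite residual system, which gives one direction. Sections 4 and 5 prove the other.

For a function $\tau:\Sigma^*\to F$ on words, the residuals are the functions $w\mapsto\tau(uw)$. An *HDT0L system over a free group* consists of a finitely generated free group $E$, an element $e\in E$, endomorphisms $h_a$ of $E$ for $a\in\Sigma$, and a homomorphism $h:E\to F$. It maps $a_1\cdots a_n$ to $h(h_{a_n}(\cdots h_{a_1}(e)))$.

**Corollary 3.** *A function $\Sigma^*\to F$ is given by an HDT0L system over a free group if and only if its residuals lie in a finitely generated subgroup of $F^{\Sigma^*}$.*

*Proof.* The residuals of a system lie in the group generated by the functions obtained by replacing $e$ with a generator of $E$.

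Conversely, read words as unary trees. The residuals form a residual system, so Theorem 2 gives a transducer. Treat the output letters as constant states. For a state $q$ and colour $c$, let $q_c$ equal $q$ on inputs of colour $c$, and $1$ elsewhere. Then $q_{c'}(aw)$ is the product, over the colours $c$ that $a$ sends to $c'$, of the corresponding rule with each state $p$ replaced by $p_c(w)$. These expressions define $h_a$. The values at the empty word define $h$, and $e=\prod_c q_c$ for the initial state $q$. □

For $|\Delta|=1$ this is Fliess's theorem over $\mathbb Z$.

**Proposition 4.** *Some function $\{f\}^*\to\{a\}^*$ has all its residuals in a finitely generated monoid of word-valued functions, but is defined by no positive transducer.*

*Proof.* Let $\zeta=3+4i$, and let the output on $f^n$ have length $2\cdot5^n+\operatorname{Re}\zeta^n$. We have $|\operatorname{Re}\zeta^k|+|\operatorname{Im}\zeta^k|\le2\cdot5^k$. Hence each shift of this sequence is an $\mathbb N$-combination of the nonnegative sequences $5^n$, $5^n\pm\operatorname{Re}\zeta^n$ and $5^n\pm\operatorname{Im}\zeta^n$.

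The output lengths of a positive transducer form an $\mathbb N$-rational series. By Berstel's theorem [3], the poles of least modulus of such a series have ratios that are roots of unity. But $\zeta/5$ is not a root of unity. □

## 4 Independent Subgroups

### 4.1 Algebraic framework

**Limit groups** Let $\mathcal L$ be the class of groups that embed in an ultrapower of the free group of rank two. It contains $F$ and is closed under subgroups and ultraproducts. Its members are bi-orderable, hence *locally indicable*: each nontrivial finitely generated subgroup maps onto $\mathbb Z$. Its finitely generated members are the *limit groups*. A *tower* is a finitely generated free group, or a group $A*_C(C\times\mathbb Z)$ with $A$ a tower and $C$ maximal abelian in $A$.

Write $\mathcal N(G)$ for the group von Neumann algebra and $\mathcal U(G)$ for its algebra of affiliated operators. We use the following published results.

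**(F1)** Limit groups are finitely presented and residually torsion-free nilpotent. Their abelian subgroups are finitely generated, and the maximal ones are malnormal. Towers are limit groups, and each limit group embeds in a tower [16, 7].

**(F2)** Each finitely generated subgroup of a limit group is a retract of a subgroup of finite index [20].

**(F3)** For locally indicable $G$, the division closure $D_G$ of $\mathbb QG$ in $\mathcal U(G)$ is a division ring, over which matrix rank equals von Neumann rank [15]. If $G$ is bi-ordered, $D_G$ also embeds, over $\mathbb QG$, in the division ring $\mathbb Q((G))$ of series with well-ordered support [12, 15]. For $J\le G$, the elements of $D_J\subseteq D_G$ are then supported on $J$.

**(F4)** If $G\le\prod G_x/U$ and all these groups are locally indicable, the inclusion extends uniquely to $D_G\subseteq\prod D_{G_x}/U$. This is Lück approximation in the space of marked groups [15], restated using the last sentence of (F6).

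**(F5)** If $G$ is residually (amenable and locally indicable), the rank over $D_G$ of a matrix over $\mathbb QG$ is at least its rank under any homomorphism to a division ring [13].

**(F6)** Free group algebras, coproducts of division rings over a common division ring, and tensor rings of bimodules over a division ring are free ideal rings (firs). These tensor rings have the weak algorithm. A fir has a universal field of fractions, obtained by formally inverting its full matrices, and rank over this field is inner rank. If a division ring $D$ is generated by the image of a ring $S$, then $S\to D$ is a ring epimorphism and $D$ is determined by the ranks of the matrices over $S$ [8, 9].

**Derivations** Unless stated otherwise, groups belong to $\mathcal L$ and modules are left modules. A *derivation* is a map $\delta$ from $G$ to a $D_G$-space with $\delta(gh)=\delta(g)+g\delta(h)$.

It defines an affine action $g\cdot v=\delta(g)+gv$. Each $g\ne1$ has the unique fixed point $(1-g)^{-1}\delta(g)$, so every abelian subgroup fixes a point. We call $\delta$ *sharp* if noncommuting elements never share a fixed point. Ultraproducts of sharp derivations are sharp.

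Let $I_G$ be the augmentation ideal, $\Omega_G=D_G\otimes_{\mathbb QG}I_G$, and $\beta(G)=\dim\Omega_G$. Every derivation factors linearly through $d:G\to\Omega_G$, where $dg=1\otimes(g-1)$. For a free group, $\beta$ is the rank. For $G\ne1$, the map $dg\mapsto g-1$ sends $\Omega_G$ onto $D_G$, with kernel $H_1(G;D_G)$.

A subgroup $J$ is *independent* in $G$ if $D_G\otimes_{D_J}\Omega_J\to\Omega_G$ is injective. Independence is transitive and implies $\beta(J)\le\beta(G)$. A $\mathbb QG$-module $N$ is *acyclic* if $\operatorname{Tor}_1^G(D_G,N)=0$.

**Lemma 5.** *$D_G$-spaces are acyclic, and so are submodules of acyclic modules.*

*Proof.* For towers we prove two statements by induction:

1. $\operatorname{Tor}_2^G(D_G,-)=0$.
2. An extension of two $D_G$-spaces, as $\mathbb QG$-modules, is a $D_G$-space.

The first gives the claim about submodules. The second gives $\operatorname{Ext}^1_{\mathbb QG}(D_G,D_G)=0$, and this group is the dual of $\operatorname{Tor}_1^G(D_G,D_G)$.

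If $G$ is free, then $\mathbb QG$ is a fir, which gives 1. By (F5) and (F6), its universal field is $D_G$. Full matrices act invertibly on the extension, which gives 2.

Let $G=A*_CB$ with $B=C\times\mathbb Z$. Since $D_G$ is flat over $\mathbb QB$ and $\mathbb QC$, statement 1 follows from the Mayer-Vietoris sequence. Put $S=D_A*_{D_C}D_B$. On matrices over $\mathbb QG$, the universal field of $S$ gives ranks at least those of $D_G$ by (F6), and at most those by (F5). So this field is $D_G$. An extension as in 2 is a space over $D_A$ and over $D_B$, hence an $S$-module. Full matrices act invertibly on it, so it is a $D_G$-space.

For a subgroup $H$ of a tower $G$, we have
$$D_G\otimes_{D_H}\operatorname{Tor}_i^H(D_H,N)=\operatorname{Tor}_i^G(D_G,\operatorname{Ind}_H^GN).$$
Also $\operatorname{Ind}_H^GD_H\subseteq D_G$, by disjointness of supports. So both Tor groups vanish for limit groups. The general case follows by direct limits. □

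Let $\omega(G/J)$ be the kernel of the augmentation $\mathbb Q[G/J]\to\mathbb Q$. It equals $I_G/\operatorname{Ind}_J^GI_J$, and $I_G$ is acyclic. Thus *$J$ is independent in $G$ if and only if $\omega(G/J)$ is acyclic.*

### 4.2 Recognizing independent subgroups

**Potentials** Fix a bi-order on $G$. A *potential* is a function $\varphi:G\to\mathbb Q$ such that
$$\partial\varphi(g)=\sum_{h\in G}\bigl(\varphi(h^{-1}g)-\varphi(h^{-1})\bigr)h$$
has well-ordered support for each $g$. Then $\partial\varphi$ is a derivation into $\mathbb Q((G))$. It vanishes on $J$ exactly when $\varphi$ is constant on each coset $gJ$. Potentials form an algebra under pointwise operations.

For a derivation $\delta:G\to D_G$ and $h\in G$, let $\varphi_h(g)$ be the coefficient of $h$ in $\delta(g)$. This *coefficient function* is a potential, since $\partial\varphi_h(g)=\delta(g)h^{-1}$. For a vector-valued derivation, we take the coefficient functions of all its coordinates.

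**Lemma 6.** *The kernel $H$ of a derivation of $G$ is independent in $G$.*

*Proof.* Consider the algebra of potentials that are constant on the cosets of $H$. It contains the coefficient functions, so it separates these cosets. It therefore realizes any prescribed values on finitely many cosets. Hence
$$\textstyle\sum a_ig_iH\ \mapsto\ \bigl(\sum a_i\,\partial\varphi(g_i)\bigr)_\varphi$$
embeds $\omega(G/H)$ in a product of copies of $\mathbb Q((G))$. Apply Lemma 5. □

The *closure* $\bar J$ of $J$ in $G$ is the kernel of $G\to\Omega_G/D_G\,dJ$. By Lemma 6 it is independent, so $\beta(\bar J)=\dim D_G\,dJ$ and $dJ$ spans $\Omega_{\bar J}$.

**Lemma 7.** *The derivation $d$ is sharp. Consequently $H_1(G;D_G)\neq0$ for nonabelian $G$.*

*Proof.* The stabilizer $H$ of a point $v$ is the kernel of $g\mapsto dg+(g-1)v$. It is independent and $dH\subseteq D_Gv$, so $\beta(H)\le1$. If $G$ is free, $H$ is therefore cyclic. In general, embed $G$ in an ultrapower of a free group. The ultrapower of that group's derivation $d$ is sharp, and on $G$ it factors through $\Omega_G$. Finally, the fixed points of two noncommuting elements differ by a nonzero element of $H_1(G;D_G)$. □

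**Lemma 8.** *A subgroup $J$ of a limit group with $\beta(J)<\infty$ is finitely generated.*

*Proof.* We use induction on a tower containing $J$. The free case is clear. Let $J\le A*_C(C\times\mathbb Z)$. In the Bass-Serre tree, let $Y$ be the convex hull of the $J$-orbit of a vertex $o$.

Edge stabilizers are abelian, so their $H_1$ with coefficients in $D_J$ vanishes. The Mayer-Vietoris sequence then embeds $\bigoplus_vH_1(J_v;D_J)$, summed over vertex orbits, in $H_1(J;D_J)$. By Lemma 7, only finitely many orbits have nonabelian stabilizers. By induction and (F1), all vertex stabilizers are finitely generated. It remains to show that $Y$ has finitely many edge orbits.

An orbit of edges with trivial stabilizer gives a nonzero derivation $J\to\mathbb QJ$, which records the signed crossings of that orbit by the path $[o,go]$. Finitely many elements $dg$ span $\Omega_J$, and their paths must cross every such orbit. So there are finitely many such orbits.

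Every edge has an end $v$ of type $A$. If $J_v$ is abelian, malnormality implies that at most one edge at $v$ has nontrivial stabilizer. Then $v$ is in the orbit of $o$ or meets an edge with trivial stabilizer. So there are finitely many orbits of vertices of type $A$.

At such a vertex, regard $H=J_v$ as a subgroup of $A$. Edges with nontrivial stabilizer correspond to conjugates of $C$ that meet $H$ nontrivially. By (F2), take a retraction $r:A'\to H$ with $A'$ of finite index. The conjugates of $C$ form finitely many $A'$-classes. Suppose that $C'$ and $aC'a^{-1}$, with $a\in A'$, contain nontrivial elements $h,h'\in H$ respectively. Then $h'$ commutes with $aha^{-1}$, hence with $r(a)hr(a)^{-1}$. Thus $aC'a^{-1}=r(a)C'r(a)^{-1}$. So these edges form finitely many $H$-orbits. □

**Lemma 9.** *Each finitely generated subgroup of $M\in\mathcal L$ lies in a finitely generated independent subgroup of $M$.*

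*Proof.* Choose a finitely generated overgroup $G$ with $\beta(G)$ least. If $G$ is not independent in $M$, it is not independent in some finitely generated $G'\supseteq G$. Its closure in $G'$ then has smaller $\beta$ and is finitely generated by Lemma 8, a contradiction. □

**A criterion** Independence says that every derivation of $J$ extends to $G$. The next lemma shows that extending a single sharp one is enough. A $D_J$-subspace $V_0$ of a $D_G$-space $V$ is *split* if $D_G\otimes_{D_J}V_0\to V$ is injective.

**Lemma 10.** *If a sharp derivation $\delta:G\to V$ maps $J$ into a split $D_J$-subspace $V_0$, then $J$ is independent in $G$.*

*Proof.* Replacing $G$ by $\bar J$, assume that $dJ$ spans $\Omega_G$. Then any potential that is constant on each coset of $J$ is constant. We may also assume $V=D_GV_0$. Take coordinates in a basis of $V_0$. Let $B$ consist of those $g$ for which the support of $\delta(g)$ meets finitely many cosets $hJ$. It is a subgroup containing $J$.

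*Step 1: $J$ is independent in $B$.* Let $Z$ be the space of coordinate vectors of series supported on $J$. The group $J$ acts affinely on $Z$ through $\delta$, with abelian stabilizers. Let $p(g)\in Z$ be the part of $\delta(g)$ supported on $J$. Then $p(jg)=j\cdot p(g)$ for $j\in J$.

Let $\eta:J\to D_J$ be a derivation. Since abelian groups fix points, there is a map of sets $\psi:Z\to D_J$ with $\psi(j\cdot z)=\eta(j)+j\psi(z)$. For $g\in B$, put
$$\tilde\eta(g)=\sum_{kJ\in B/J}k\bigl(\psi p(k^{-1}g)-\psi p(k^{-1})\bigr).$$
Each term depends only on $kJ$, and vanishes unless the support of $\delta(g)$ meets $kJ$. So the sum is finite. Telescoping shows that $\tilde\eta$ is a derivation. For $j\in J$ it gives $\tilde\eta(j)=\eta(j)+(j-1)\psi(0)$. Thus $g\mapsto\tilde\eta(g)-(g-1)\psi(0)$ extends $\eta$ to $B$.

*Step 2: products of coefficient functions.* Since $\delta(gj)=\delta(g)+g\delta(j)$, a coefficient function $\varphi_h$ is constant on every coset of $J$ except possibly $hJ$. Say that it is *attached* to $hJ$.

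Let $\varphi,\varphi'$ be attached to distinct cosets $hJ,h'J$. Let $c$ be the value of $\varphi$ on $h'J$, and $c'$ the value of $\varphi'$ on $hJ$. The potential $(\varphi-c)(\varphi'-c')$ vanishes on these two cosets and is constant on each of the others. Hence it is zero. By induction, a product of coefficient functions attached to pairwise distinct cosets is a linear combination of its factors and $1$.

*Step 3: conclusion.* Let $W=\mathbb QG\,V_0=\operatorname{Ind}_J^GV_0$. Since $V$ is acyclic and $V_0$ is split, $V/W$ is acyclic. The derivation $\delta$ induces a module map $\omega(G/J)\to V/W$. We claim that each element $\sum a_ig_iJ$ of its kernel vanishes in $\omega(G/B)$.

Choose finitely many cosets of $J$ that cover the support of $\sum a_i\delta(g_i)$, and that of $\delta(g_i)-\delta(g_1)$ for each $g_i\in g_1B$. For each $g_l\notin g_1B$, the support of $\delta(g_l)-\delta(g_1)$ meets infinitely many cosets. So there are coefficient functions $\chi_l$ with $\chi_l(g_l)\ne\chi_l(g_1)$, attached to pairwise distinct cosets outside the chosen ones.

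Put $\chi=\prod_l(\chi_l-\chi_l(g_l))$. By Step 2, $\sum a_i\chi(g_i)=0$. But $\chi$ vanishes at the $g_i$ outside $g_1B$ and has one nonzero value at the others. So the coefficients on $g_1B$ sum to zero. The same holds for every coset of $B$, which proves the claim.

The kernel therefore lies in $\operatorname{Ind}_B^G\omega(B/J)$, which is acyclic by Step 1. By Lemma 5, both the kernel and the image are acyclic. Hence so is $\omega(G/J)$. □

### 4.3 Ultraproducts

Fix pairs $L_x\le M_x$ in $\mathcal L$ and an ultrafilter $U$ on the indices. Let
$$G\le\prod M_x/U,\qquad J=G\cap\prod L_x/U .$$
By (F4), an element $\lambda\in D_G$ has components $\lambda(x)\in D_{M_x}$.

**Lemma 11.** *If $\lambda_1,\dots,\lambda_m\in D_G$ are right linearly independent over $D_J$, then for almost all $x$ their components are right linearly independent over $D_{L_x}$.*

*Proof.* We may assume that $G$ is finitely generated. For any pair $H\le K$ in $\mathcal L$, put
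$$\Gamma(K,H)=\langle K,z_1,z_2,\ldots\mid [z_a,H]=1\text{ for all }a\rangle .$$
This is an extension of a free group by $K$, so it is locally indicable. For a matrix $\Lambda$ over $D_K$ with $m$ columns, let $P_s$ be the matrix obtained by stacking the blocks $\Lambda z_1,\dots,\Lambda z_s$. Call $\Lambda$ *free over $H$* if $P_m$ has rank $m$ over $D_{\Gamma(K,H)}$. We prove three claims.

*(a) $\Lambda$ is free over $H$ if and only if $\Lambda v=0$ has no nonzero solution in $\mathcal U(H)^m$.*

A solution commutes with the $z_a$, so it satisfies $P_mv=0$. This gives one direction.

For the other, choose $b\in\mathcal N(K)$, invertible in $\mathcal U(K)$, such that $\Theta=b\Lambda$ is bounded. Let $E_H$ be the conditional expectation onto $\mathcal N(H)$. For $v\in\mathcal N(H)^m$ we have $\|\Theta v\|_2^2=\langle E_H(\Theta^*\Theta)v,v\rangle$. So $E_H(\Theta^*\Theta)$ has trivial kernel, and its rank is $m$.

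The sets $z_a^{-1}(K\setminus H)z_a$ are pairwise disjoint. Hence the uniformly bounded matrices $\frac1s\sum_{a\le s}z_a^{-1}\Theta^*\Theta z_a$ converge to $E_H(\Theta^*\Theta)$ in $L^2$. Their ranks are those of the $P_s$. Rank is lower semicontinuous and these ranks are integers, so some $P_s$ has rank $m$. By symmetry of the $z_a$, once a block fails to increase the rank, all later blocks fail. So $s=m$ suffices.

*(b) Let $H$ be a retract of a limit group $K$. If the columns of $\Lambda$ are right independent over $D_H$, then $\Lambda$ is free over $H$.*

Let $r$ be the retraction, so that $g\notin H$ exactly when $g^{-1}r(g)\ne1$. It descends to the largest torsion-free nilpotent quotient $K'$ of any given class. By (F1) and normal forms in amalgams, each nontrivial element of $\Gamma=\Gamma(K,H)$ survives in some $\Gamma(K',H')$, where $H'$ is the image of $H$. It still survives after factoring out a suitable derived subgroup of the free kernel. So $\Gamma$ is residually (solvable and locally indicable), and (F5) applies to it.

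Let $S$ be the tensor ring over $D_K$ of $\bigoplus_aD_K\otimes_{D_H}D_K$, with $z_a=1\otimes1$ in the $a$-th summand. Then $\mathbb Q\Gamma$ maps to the universal field of $S$. Write $\Lambda=A_1A_2^{-1}A_3$ with the $A_i$ over $\mathbb QK$ [8]. By Schur complements, the rank of $P_m$ in either division ring is that of one matrix over $\mathbb Q\Gamma$, minus a fixed constant. By (F5), it suffices to show that $P_m$ has inner rank $m$ over $S$.

Suppose that $P_m=YY'$, where $Y$ has fewer than $m$ columns. Identify a column $(y_l)$ with $\sum z_ly_l$ and apply the weak algorithm. We may then assume that no cancellation of leading terms occurs in combinations of the columns of $Y$. As $P_m$ has degree one, it uses only columns of degree at most one, and those of degree one have coefficients in $D_K$. So for some nonzero $u\in D_K^m$, the vector $P_mu$ is an $S$-combination of the constant columns of $Y$.

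For each $a\le m$, the component of $P_mu$ in $D_Kz_aD_K$ is supported on block $a$. It is nonzero, by independence over $D_H$. Expand it in a left $D_K$-basis of $D_Kz_aD_K$. This shows that the span of the constant columns contains a nonzero vector supported on block $a$. That span therefore has dimension at least $m$, a contradiction.

*(c) A matrix over $D_G$ is free over $J$ if and only if almost all its components are free over $L_x$.*

By normal forms, $\Gamma(G,J)$ embeds in $\prod\Gamma(M_x,L_x)/U$. Apply (F4).

Now let $\lambda$ be the row $(\lambda_1,\dots,\lambda_m)$. Write $J$ as an increasing union of finitely generated groups $J_n$. By (F2), $J_n$ is a retract of a subgroup $K$ of finite index in $G$. Taking coset representatives $g$, we have $D_G=\bigoplus gD_K$ and $\mathcal U(G)=\bigoplus g\,\mathcal U(K)$. So $\lambda$ becomes a matrix over $D_K$ with the same solutions in $\mathcal U(J_n)^m$. By (b) and (a) there is no nonzero solution. By (a) again, $\lambda$ is free over $J_n$ in $G$.

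Claim (c), applied to the pairs $J_n\le G$ and a nonprincipal ultrafilter, shows that $\lambda$ is free over $J$. Applied to the pairs $L_x\le M_x$, it shows that almost all $\lambda(x)$ are free over $L_x$. Conclude with (a). □

**Theorem 12.** *If each $L_x$ is independent in $M_x$, then $J$ is independent in $G$. If moreover $G$ is finitely generated, so is $J$.*

*Proof.* Let $V=\prod\Omega_{M_x}/U$ and $V_0=\prod\Omega_{L_x}/U\subseteq V$. Suppose that $\sum\lambda_iv_i=0$, where $v_i\in V_0$ and the $\lambda_i\in D_G$ are right independent over $D_J$. By independence of $L_x$, we have $\sum\lambda_i(x)\otimes v_i(x)=0$ in $D_{M_x}\otimes_{D_{L_x}}\Omega_{L_x}$ almost everywhere. By Lemma 11, all $v_i$ vanish. So $V_0$ is split.

The ultraproduct of the derivations $d$ is sharp by Lemma 7, and it maps $J$ into $V_0$. Apply Lemma 10, then Lemma 8. □

## 5 Constructing the Transducer

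For an ultrafilter $U$ on a set $X$, write $F_U=F^X/U$. The ultrapower of $d:F\to\Omega_F$ shows that the elements of $d\Delta$ remain linearly independent in $\Omega_{F_U}$. So $F$ is independent in $F_U$.

**Combining siblings** Given $(X_1,U_1)$ and $(X_2,U_2)$, let $U=U_1\otimes U_2$ be the ultrafilter on $X_1\times X_2$ meaning "for almost all $x_1$, for almost all $x_2$". Put $M_i=F_{U_i}$ and $M=F_U$. Then $M$ is the $U_1$-ultrapower of $M_2$, and it contains $M_1$ and $M_2$.

**Lemma 13.** *Let $F\le K_i\le M_i$ with $K_i$ finitely generated, and let $K=\langle K_1,K_2\rangle\le M$.*

1. *Any two retractions $\phi_i:K_i\to F$ extend to a retraction $K\to F$.*
2. *If each $K_i$ is independent in $M_i$, then $K$ is independent in $M$.*

*Proof.* Suppose that $w(\bar a,\bar b)=1$, for tuples $\bar a$ from $K_1$ and $\bar b$ from $K_2$. For almost all $x_1$, we have $w(\bar a(x_1),\bar b)=1$ in $K_2$. Applying $\phi_2$ gives $w(\bar a,\phi_2\bar b)=1$ in $K_1$, and then $w(\phi_1\bar a,\phi_2\bar b)=1$. This proves 1.

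Conversely, $K_i$ is finitely presented, so almost every coordinate defines a retraction. Thus $w(\bar a,\bar b)=1$ exactly when this holds under all pairs of retractions. This condition is symmetric. Hence the group $N=\langle M_1,M_2\rangle$ is unchanged, up to an isomorphism fixing both $M_i$, if we exchange $U_1$ and $U_2$.

Extend $d\Delta$ by a set $B_2$ to a basis of $\Omega_{M_2}$. Let $\delta:M\to V$ be the $U_1$-ultrapower of $d:M_2\to\Omega_{M_2}$, and let $W\subseteq V$ be the ultrapower of $\Omega_F$. By the proof of Theorem 12 for the pair $F\le M_2$, the $D_{M_1}$-space $W$ is split in the $D_M$-space $V$. The set $B_2$ is linearly independent modulo $D_MW$. Hence $D_NW+D_NB_2$ is a split $D_N$-subspace. It contains $\delta(N)$, so $N$ is independent in $M$ by Lemma 10.

Since $\delta(M_1)\subseteq W$, the same derivation shows that $B_2$ is linearly independent in $\Omega_N/D_N\,dM_1$. By symmetry, the corresponding statement holds for a set $B_1$ completing $d\Delta$ to a basis of $\Omega_{M_1}$. So $d\Delta\cup B_1\cup B_2$ is linearly independent in $\Omega_N$.

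As $K_i$ is independent, we can choose $B_i$ so that $d\Delta$ and part of $B_i$ form a basis of $\Omega_{K_i}$. Together these vectors span $\Omega_K$, and they remain independent in $\Omega_N$. Thus $K$ is independent in $N$, hence in $M$. □

**Charts** Let $\tau$ have finite rank. Fix a look-ahead, a residual system $R$ for $\tau$, and transformations $g_1,\dots,g_n$ generating a group that contains $R$.

A *chart* consists of a set $X$, an ultrafilter $U$ on $X$, a map $t:X\to T_\Sigma$, and a finitely generated independent subgroup $K\le F_U$. We require that $K$ contain $F$ and, for each $\rho\in R$, the class $[\rho]$ of $\rho\circ t$. The *colour* of the chart is the colour that $t$ takes almost everywhere.

One chart *covers* another if they have the same colour and some homomorphism from the first group to the second fixes $F$ and sends $[\rho]$ to $[\rho]$ for all $\rho\in R$.

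**Lemma 14.** *There is a finite set of charts such that every chart is covered by one of them.*

*Proof.* Covering depends only on the colour and on the group with its distinguished elements. So we may work with a set $\mathcal C$ of representatives. If the lemma fails, there is an ultrafilter $\mathcal V$ on $\mathcal C$ such that no chart covers almost all $c\in\mathcal C$.

Write $c=(X_c,U_c,t_c,K_c)$. The group $M=\prod F_{U_c}/\mathcal V$ equals $F_U$ for the sum ultrafilter $U$ on the disjoint union $X$ of the $X_c$. Let $t:X\to T_\Sigma$ be the union of the $t_c$. By Lemma 9, some finitely generated independent $G\le M$ contains $F$ and the classes of all $g_i\circ t$. Put
$$K=G\cap\prod K_c/\mathcal V .$$
This group contains $F$ and every $[\rho]$. By Theorem 12, it is finitely generated and independent in $G$, hence in $M$. So $(X,U,t,K)$ is a chart.

The group $G$ is finitely presented. Its inclusion in $M$ is therefore represented, for almost all $c$, by homomorphisms $\pi_c:G\to F_{U_c}$ that fix $F$ and send each $g_i\circ t$ to $g_i\circ t_c$. Each $\rho\in R$ is a word in the $g_i$, so $\pi_c$ sends $[\rho]$ to $[\rho]$ for all $\rho$ simultaneously. Since $K$ is finitely generated, $\pi_c(K)\subseteq K_c$ for almost all $c$. The colours also agree for almost all $c$. So the new chart covers almost all $c$, a contradiction. □

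**The transducer** Let $\mathcal C_0$ be the finite set given by Lemma 14. Take $f$ of rank $k$ and charts $c_1,\dots,c_k\in\mathcal C_0$. On the product of their index sets, consider the product ultrafilter, the map $f(t_{c_1},\dots,t_{c_k})$, and the group
$$K=\langle K_{c_1},\dots,K_{c_k}\rangle,$$
with one factor for each child. For $k=0$, take a single point and $K=F$.

The group $K$ is independent by Lemma 13. It contains each $[\rho]$, because $\rho$ decomposes over $R$. So we have a chart. Choose $c\in\mathcal C_0$ that covers it, through a homomorphism $\theta:K_c\to K$.

The new look-ahead has colour set $\mathcal C_0$ and transitions $f(c_1,\dots,c_k)\mapsto c$. For each $c$, fix generators $e_{c,1},\dots,e_{c,s}$ of $K_c$, with a common $s$ and with $e_{c,1}=[\tau]$. The states are $q_1,\dots,q_s$, and $q_1$ is initial. To obtain the rule for $q_j$, $f$ and $c_1,\dots,c_k$, write $\theta(e_{c,j})$ as a word in constants and in the generators of the $k$ factors. Then replace the generator $e_{c_i,l}$ of the $i$-th factor by $q_l(x_i)$.

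**Lemma 15.** *If the new look-ahead assigns the chart $c$ to a tree $t$, then $t$ and $c$ have the same original colour. Moreover, some retraction $\phi_t:K_c\to F$ satisfies $\phi_t(e_{c,j})=q_j(t)$ for all $j$ and $\phi_t([\rho])=\rho(t)$ for all $\rho\in R$.*

*Proof.* We use induction on $t=f(t_1,\dots,t_k)$. The colours agree because both are determined by $f$ and the colours of the children.

By Lemma 13, the retractions $\phi_{t_i}$ extend to a retraction $\phi:K\to F$. Put $\phi_t=\phi\circ\theta$. The first identity is the rule for $q_j$. For the second, $\theta([\rho])$ is the decomposition of $\rho$ for $f$ and the children's colours, evaluated in $K$. By induction, $\phi$ sends it to the same decomposition evaluated at $t_1,\dots,t_k$, which is $\rho(t)$. □

In particular, $q_1(t)=\phi_t([\tau])=\tau(t)$ for every tree $t$. This completes the proof of Theorem 2.

## 6 Conclusion

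For total transformations with output in a free group, containment of a residual system in a finitely generated group characterizes finite-state computation, with no bound on copying.

The proof gives no bound on the number of states, no minimal transducer and no learning algorithm. On branching inputs it assumes, as does [17], that decomposition is possible at every level. We leave open whether it suffices to assume that, for each context with several holes, the output is a word in finitely many fixed functions of the inserted subtrees.
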